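# Near-Optimal Receding Horizon Temporal Logic Control with a Logarithmic Horizon under Fading-Memory Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a finite deterministic system that must satisfy a linear temporal logic formula while collecting random, locally sensed rewards. The reward process is assumed to have a known law, not to affect the transitions, and to have fading memory: the information available at any one time is worth at most $\tau$ units of reward. The proposed controller fixes off-line one state of the *nondeterministic* product automaton $\mathcal P$ every $N$ steps, and re-optimizes on-line toward the next such state. It always satisfies the formula, and its long-run average reward is within $O(\sqrt{\tau\log|\mathcal P|/N})$ of that of the best correct causal controller. A horizon linear in the length of the formula therefore suffices for any fixed accuracy $\varepsilon$, without determinization. A family of examples shows that this horizon is necessary for such controllers, up to a factor polylogarithmic in $1/\varepsilon$. For independent Markov rewards at the states, with their coupling time and $1/\varepsilon$ given in unary, approximating the optimum is PSPACE-complete, while comparing it exactly with a threshold is 2EXPTIME-hard.

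## I. Introduction

This paper addresses the control of a finite deterministic system that has two objectives. Its infinite trajectory must satisfy a linear temporal logic (LTL) formula, and it should collect as much as possible of a time-varying reward that can be sensed only near its current state. A surveillance robot that follows mission rules while visiting targets of changing interest is the standard example.

Ding, Lazar and Belta [1], building on [2], proposed a receding horizon controller for this problem. It runs on the product of the system with a nondeterministic Büchi automaton, and uses terminal constraints to enforce the formula. The product has size only singly exponential in the formula, which is a main attraction of the method. However, the optimization is local, and nothing is proved about the reward collected in the long run. Svoreňová, Černá and Belta [3] modeled such signals by Markov chains, with a per-cycle cost. They found an optimal strategy among those that ignore the sensor, and heuristic improvements that use it. This leaves open how close a receding horizon controller can come to the best causal controller, and how long its horizon must be.

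There are three reasons to expect an unfavorable answer.

- A controller that moves on the product must resolve the nondeterminism of the automaton before it has seen the future rewards. Determinization avoids this, but at a doubly exponential cost [4].
- The usual way of meeting a terminal constraint gives up as many steps as the diameter of the product. This suggests a horizon exponential in the formula.
- Local sensing makes the problem a partially observed Markov decision process (POMDP), and the optimal average reward of a general POMDP cannot be approximated by any algorithm [5].

We show that all three obstacles disappear when the rewards follow a known stochastic law with fading memory and do not affect the transitions. Let $\tau$ be the memory constant of Def. II.3, and let $S_{\mathcal P}$ be the state set of the product. Then the horizon

$$N=\left\lceil 16\,\tau\,(1+\ln|S_{\mathcal P}|)/\varepsilon^2\right\rceil$$

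suffices to come within $\varepsilon$ of every correct causal controller, including those with unbounded memory (Thm. IV.3). Moreover, the terminal states can all be chosen off-line. The prediction horizon ends at the next terminal state, so it shrinks from $N$ to $1$ and is then renewed.

For independent Markov rewards whose coupling time is given in unary, it follows that the optimum can be approximated to inverse-polynomial accuracy in polynomial space. This is the complexity of LTL model checking. The exact problem is as hard as LTL synthesis (Thm. IV.4). We also give examples on which the horizon is optimal in $\tau$, $\log|S_{\mathcal P}|$ and $\varepsilon$, up to a power of $\log(1/\varepsilon)$. With independent, identically distributed rewards, the same examples show that no controller of any design can use substantially less memory (Sec. V).

The key step is a concentration inequality. A controller that never commits to a run of the automaton can choose one in hindsight. But a run sampled every $N$ steps carries only $(\log|S_{\mathcal P}|)/N$ bits per step. With fading memory, so little hindsight is worth little reward.

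Exact methods for optimizing an expected mean payoff under an $\omega$-regular constraint are given in [6], [7]. They use deterministic automata and full observation. Finite windows approximate POMDP policies under filter stability [8], but the set of possible automaton states need not forget the past. Terminal constraints give average performance guarantees in economic model predictive control [9], relative to a steady state or periodic orbit. When the environment enters the specification itself, the necessary lookahead can be exponential in the size of the automaton [10]. Our concentration argument is related to the fact that few on-line changes to a random sequence can force any event that is not too unlikely [11]–[13]. The linear dependence on $\tau$ uses a variance estimate in the spirit of [14].

## II. Problem Formulation and Approach

**Definition II.1 (Transition system).** A finite deterministic transition system is a tuple $\mathcal T=(Q,q_0,\Delta,\Pi,h)$. Here $Q$ is a finite set of states, $q_0$ is the initial state, $\Delta\subseteq Q\times Q$ gives every state a successor, and $h:Q\to2^\Pi$ labels states with propositions. A trajectory is an infinite path $q_0q_1\ldots$ in $\Delta$. It satisfies an LTL formula $\phi$ over $\Pi$ if $h(q_0)h(q_1)\ldots$ does.

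We assume throughout that some trajectory satisfies $\phi$.

**Definition II.2 (Reward process).** A reward process has a hidden state $z_k$ in a finite set, with a given initial law. At time $k$ the controller receives a reading $y_k=O(q_k,z_k)$ and chooses a successor $q_{k+1}$ of $q_k$. It collects $\rho_k=\rho(z_k,q_k,q_{k+1})\in[0,1]$. Then $z_{k+1}$ is drawn from a given law depending on $(z_k,q_k,q_{k+1})$.

The moves may thus affect the rewards, but the process does not affect $\Delta$ or $h$. A controller chooses $q_{k+1}$ from the history $H_k=q_0y_0\ldots q_ky_k$, possibly at random. It is *correct* if its trajectory satisfies $\phi$ with probability one. Let $J^-$ and $J^+$ be the lower and upper limits of $\frac1T\mathbb E\sum_{k<T}\rho_k$. Let $J^\star$ be the supremum of $J^+$ over all correct controllers.

A history is *possible* if it has positive probability when its moves are applied. It determines a *belief* $b(H_k)$, the conditional law of $z_k$, which does not depend on the controller. Let $\mathfrak B_q$ be the set of beliefs of possible histories that end at $q$. We write $\bar\rho(H_k,q')$ for the conditional expected reward of the move to $q'$.

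Let $A$ be a nonempty set of paths of the same finite length, all starting at $q$. For $b\in\mathfrak B_q$, let $V(A,b)$ be the largest expected total reward of a controller that starts with belief $b$ and always follows a path in $A$. For a finite path $u$, let $A^u$ be the set of continuations, starting at the last state of $u$, that complete $u$ to a member of $A$.

**Definition II.3 (Memory constant).** A number $\tau\ge1$ is a memory constant of the reward process if
$$|V(A,b)-V(A,b')|\le\tau$$
for all $q$, all such sets $A$ of any length, and all $b,b'\in\mathfrak B_q$.

If the $z_k$ are independent and identically distributed (i.i.d.), then the belief affects only the next reward, so $\tau=1$. The next model describes local sensing of rewards that persist.

**Definition II.4 (Site process).** Each $q\in Q$ carries a Markov chain $z_k(q)$ on a finite set $\Omega$.

- The chain uses a matrix $M'_q$ in steps where the system enters $q$, and a matrix $M_q$ otherwise. It starts in the stationary law $\pi_q$ of $M_q$. Different sites use independent randomness.
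- Entering $q$ pays $\rho_q(z_k(q))\in[0,1]$.
- The reading at $q$ gives the values at a set $\mathcal N(q)$ of at most $m$ sites, which includes $q$ and its successors.

The process has *coupling time* $\theta\in\{1,2,\ldots\}$ if each site has the following property. Two copies of its chain, subject to the same visits, admit a Markovian coupling under which they stay together once they meet. From any two values, they meet within $\theta$ steps with probability at least $1/2$, however the visits are chosen from the past.

For example, rewards may be consumed by a visit, decay to zero within a bounded time, and reappear with a probability less than one. This is a discretized form of the process in the case study of [1].

**Lemma II.5 (Memory of a site process).** A site process has memory constant $\tau=\theta\,(5+\log_2(m\theta))$.

*Proof.* Every belief is a product over the sites. A site that has never been sensed has law $\pi_q$. A site last sensed $a$ steps ago has not been entered since. Its law is therefore a row of $M_q^a$, within total variation distance $2^{-\lfloor a/\theta\rfloor}$ of $\pi_q$. At most $m$ sites have any given age. Hence the distances between corresponding factors of two beliefs $b,b'$ sum to at most $4m\theta$.

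Let $\sigma$ be an optimal controller for $(A,b)$. Consider a model with two copies of each site: a *real* copy initialized from $b'$, and a *virtual* copy initialized from $b$. Couple each pair optimally at the start, and by Def. II.4 afterwards, independently across sites. Let $\sigma$ choose the moves from the virtual readings.

The virtual rewards have expected total $V(A,b)$. Some pair differs at step $t$ with probability at most $\min\{1,4m\theta\,2^{-\lfloor t/\theta\rfloor}\}$. These probabilities sum to at most $\tau$. So the real rewards have expected total at least $V(A,b)-\tau$.

It remains to reproduce this behavior using only real readings. The two copies of a site are sensed at the same times, and the coupling is Markovian. Therefore, given the past real readings and moves, the past virtual readings give no further information on the real copies. A controller can thus take each real reading, draw the virtual reading from its conditional law in the coupled model, and pass it to $\sigma$. By induction on time, the moves and readings have the same joint law as in the coupled model. They determine the collected rewards. Hence $V(A,b')\ge V(A,b)-\tau$, and the claim follows by symmetry. ∎

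**Problem II.6.** Given $\mathcal T$, $\phi$, a reward process with memory constant $\tau$, and $\varepsilon>0$, design a correct controller with $J^-\ge J^\star-\varepsilon$, using only a nondeterministic automaton for $\phi$.

Committing to an automaton state at every step does not solve this problem. Take two states with all four transitions, and $\phi=\mathsf{true}$. Let one state pay $1/2$, and let the other pay a fresh fair bit seen just before the move. Then $J^\star=3/4$. If the automaton has to guess each move one step in advance, a controller that commits to its run earns only $1/2$.

Our approach is to commit only once every $N$ steps. Sec. III bounds what can be gained by never committing. Sec. IV turns this bound into a controller.

## III. A Tool for Bounding the Value of Hindsight

We first recall the product construction, and then prove the inequality on which the main result rests.

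**Definition III.1 (Product automaton).** Let $\mathcal B$ be a nondeterministic Büchi automaton for $\phi$. The product $\mathcal P=\mathcal T\times\mathcal B$ has the set $S_{\mathcal P}$ of pairs $(q,s)$ as its states. It has a transition $(q,s)\to(q',s')$ if $(q,q')\in\Delta$ and $\mathcal B$ can move from $s$ to $s'$ on $h(q)$. The pair $(q,s)$ is initial if $q=q_0$ and $s$ is initial, and accepting if $s$ is accepting. An *accepting component* is a reachable strongly connected component that contains a cycle through an accepting state.

A trajectory satisfies $\phi$ exactly when it is the projection of a run of $\mathcal P$ that visits accepting states infinitely often. Such a run eventually stays in one accepting component. We put
$$\Lambda=1+\ln|S_{\mathcal P}|.$$
One can choose $\mathcal B$ with $2^{O(|\phi|)}$ states, which have names of polynomial length and transitions checkable in polynomial time [15]. Then $\Lambda=O(|\phi|+\log|Q|)$.

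For any controller, let $S_T=\sum_{k<T}\bar\rho(H_k,q_{k+1})$. Its expectation is the expected reward up to time $T$. The next theorem says that a controller is very unlikely both to stay in a set $A$ and to earn much more than the value of $A$. The controller is not required to stay in $A$.

**Theorem III.2 (Exponential bound).** Let $A$ be a nonempty set of $T$-step paths from $q_0$, and let $V^+(A)=\sup_{b\in\mathfrak B_{q_0}}V(A,b)$. For every controller and every $0<\lambda\le1/(2\tau)$,
$$\mathbb E\left[\mathbf 1\{q_0\ldots q_T\in A\}\,e^{\lambda S_T}\right]\le\exp\left(\lambda V^+(A)+2\lambda^2\tau T\right).\tag{1}$$

*Proof.* Let $H$ be a possible history whose states form a prefix $u$ of a member of $A$. Write $V(H)=V(A^u,b(H))$. Let $V_-(u)$ be the minimum of $V(H)$ over possible histories with states $u$, and put
$$D(H)=V(H)-V_-(u).$$
By Def. II.3, $0\le D(H)\le\tau$.

Fix $H$ and a move $q'$ with $A^{uq'}\neq\emptyset$. Let $H'$ be the next history and $\bar\rho=\bar\rho(H,q')$. Expectations and variances in this part of the proof are conditional on $H$ and $q'$. Bellman's inequality gives
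$$a:=V(H)-\bar\rho-\mathbb E\,V(H')\ge0 .$$
The same inequality holds for every possible history with states $u$. Since rewards are nonnegative, it implies $V_-(u)\ge V_-(uq')$. Consequently,
$$\mu:=\mathbb E\,D(H')=V(H)-\bar\rho-a-V_-(uq')\ge D(H)-1-a .$$
Both $\mu$ and $D(H)$ lie in $[0,\tau]$, so
$$D(H)^2-\mu^2\le2\tau(1+a).\tag{2}$$

Define $\Phi(H)=V(H)-\lambda D(H)^2$ and $X=\bar\rho+\Phi(H')-\Phi(H)$. Let $v$ be the variance of $D(H')$. By (2) and $2\lambda\tau\le1$,
$$\mathbb E X=-a-\lambda\left(v+\mu^2-D(H)^2\right)\le-a-\lambda v+2\lambda\tau(1+a)\le2\lambda\tau-\lambda v .$$

Up to an additive constant, $X$ equals $D(H')-\lambda D(H')^2$. The map $t\mapsto t-\lambda t^2$ is $1$-Lipschitz on $[0,\tau]$. Hence $\operatorname{Var}X\le v$ and $\lambda|X-\mathbb EX|\le1/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\,e^{\lambda X}\le\exp\left(\lambda\,\mathbb EX+\lambda^2v\right)\le\exp(2\lambda^2\tau).$$

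Now consider the process equal to $\exp\big(\lambda(S_k+\Phi(H_k))-2\lambda^2\tau k\big)$ while $q_0\ldots q_k$ is a prefix of a member of $A$, and equal to $0$ afterwards. By the last inequality, it is a supermartingale under every controller. Since $\Phi(H_0)\le V^+(A)$ and $\Phi(H_T)=0$, (1) follows. ∎

The correction $-\lambda D^2$ is what gives the factor $\tau$ in (1). A direct bounded-differences argument would give $\tau^2$.

## IV. Main Results: Receding Horizon Controller Design

We now solve Prob. II.6. We define the optimization solved at each step, then give the algorithm and its guarantees, and finally discuss its complexity.

### A. Receding horizon controller

Fix a horizon $N$. For $p,p'\in S_{\mathcal P}$, let $A_N(p,p')$ be the set of projections onto $\mathcal T$ of the $N$-step paths of $\mathcal P$ from $p$ to $p'$. For each reachable $q$, fix a reference belief $b_q\in\mathfrak B_q$, namely that of a shortest possible history ending at $q$. If $p=(q,s)$ is reachable and $A_N(p,p')\ne\emptyset$, define
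$$G_N(p,p')=V\big(A_N(p,p'),b_q\big)\in[0,N].$$

A *waypoint cycle* is a sequence $p_1,\ldots,p_\ell,p_{\ell+1}=p_1$ in one accepting component, with every $A_N(p_i,p_{i+1})$ nonempty. Its *mean* is $\frac1{\ell N}\sum_iG_N(p_i,p_{i+1})$. Waypoint cycles exist, because any cycle of an accepting component can be traversed $N$ times. Let $g_N$ be the largest mean. It is attained with $\ell\le|S_{\mathcal P}|$.

Suppose that the system is traveling from waypoint $p$ to waypoint $p'$. Let $A=A_N(p,p')$, and let $u$ be the path followed since $p$. The controller applies
$$q_{k+1}\in\arg\max_{q':\,A^{uq'}\neq\emptyset}\Big\{\bar\rho(H_k,q')+\mathbb E\big[V\big(A^{uq'},b(H_{k+1})\big)\,\big|\,H_k,q'\big]\Big\},\tag{3}$$
with ties broken by a fixed rule. Thus it optimizes the expected reward up to the next waypoint, applies the first move, and optimizes again after the next reading. The terminal constraint asks only that *some* run from $p$ along the chosen moves end at $p'$. No automaton state is selected between waypoints.

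**Lemma IV.1 (Feasibility and reward of (3)).** If $A_N(p,p')\ne\emptyset$, then (3) is feasible for $N$ consecutive steps and produces a path in $A_N(p,p')$. Conditional on the history at $p$, the expected reward of these steps is at least $G_N(p,p')-\tau$.

*Proof.* Each move keeps $A^u$ nonempty, which gives the first claim. By dynamic programming, the expected reward is $V(A_N(p,p'),b)$, where $b$ is the belief at $p$. Def. II.3 gives the second claim. ∎

### B. Control algorithm and its correctness

The complete strategy is Alg. 1. Visits to accepting states are ensured by a detour that is taken with vanishing frequency.

> **Algorithm 1** (Receding horizon control with waypoints)
>
> *Off-line:*
> 1. Find a waypoint cycle $p_1,\ldots,p_\ell$ of mean $g_N$.
> 2. Find a path of $\mathcal P$ from an initial state to $p_1$.
> 3. Find a *detour*: a closed path from $p_1$ through an accepting state, of length between $1$ and $2|S_{\mathcal P}|$.
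>
> *On-line:*
> 1. Follow the projection of the initial path.
> 2. For $i=1,2,\ldots$: complete $i$ laps of the waypoint cycle using (3), and then follow the projection of the detour.

**Theorem IV.2 (Correctness of Alg. 1).** Every trajectory produced by Alg. 1 satisfies $\phi$, and $J^-\ge g_N-\tau/N$.

*Proof.* By Lemma IV.1, each segment between waypoints lifts to a path of $\mathcal P$ with the prescribed endpoints. Joining these lifts with the initial path and the detours gives an accepting run. Each lap has expected reward at least $\ell(Ng_N-\tau)$. The initial path, the detours and an unfinished lap take up a vanishing fraction of the time. ∎

**Theorem IV.3 (Near-optimality of Alg. 1).** For every $\mathcal T$, every satisfiable $\phi$ with any Büchi automaton, every reward process with memory constant $\tau$, and every $N\ge1$,
$$J^\star\le g_N+\frac\tau N+\sqrt{\frac{8\tau\Lambda}N}.\tag{4}$$
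Consequently, Alg. 1 achieves
$$J^-\ge J^\star-4\sqrt{\tau\Lambda/N},$$
and it solves Prob. II.6 with $N=\lceil16\tau\Lambda/\varepsilon^2\rceil$.

*Proof.* If $N<8\tau\Lambda$, both inequalities follow from $J^\star\le1$. Assume $N\ge8\tau\Lambda$. Let $\beta$ be the right side of (4), and put $\lambda=\sqrt{\Lambda/(2\tau N)}$. Then $\lambda\le1/(2\tau)$ and
$$2\lambda\tau+\frac{\Lambda}{\lambda N}=\sqrt{\frac{8\tau\Lambda}N}.\tag{5}$$

Fix a correct controller. For $n\ge j$, let $W_{j,n}$ be the set of sequences $w=(p_0,\ldots,p_n)$ such that $p_0$ is initial, every $A_N(p_i,p_{i+1})$ is nonempty, and $p_j,\ldots,p_n$ lie in one accepting component. There are at most $e^{\Lambda(n+1)}$ such sequences. Let $A(w)$ be the set of $nN$-step paths whose successive $N$-step segments lie in the sets $A_N(p_i,p_{i+1})$.

Consider any controller that always stays in $A(w)$. Conditional on the past, its expected reward on segment $i$ is at most $G_N(p_i,p_{i+1})+\tau$, by Def. II.3. The walk $p_j,\ldots,p_n$ decomposes into waypoint cycles and fewer than $|S_{\mathcal P}|$ remaining edges. Hence
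$$V^+(A(w))\le nNg_N+n\tau+(j+|S_{\mathcal P}|)N.\tag{6}$$

Return to the fixed controller, and let $E_{j,n}$ be the event that its first $nN$ steps lie in $A(w)$ for some $w\in W_{j,n}$. Apply Thm. III.2 and Markov's inequality to each $w$, and sum over $w$. By (5) and (6), for every $\eta>0$,
$$\Pr\big(E_{j,n}\text{ and }S_{nN}\ge nN(\beta+\eta)\big)\le C_j\,e^{-\lambda\eta nN},$$
where $C_j$ does not depend on $n$. By the Borel–Cantelli lemma, almost surely, for every $j$ and every rational $\eta>0$, only finitely many of these events occur.

The trajectory almost surely has an accepting run. Sampling this run every $N$ steps shows that, for some $j$, the event $E_{j,n}$ holds for all $n\ge j$. Therefore $\limsup_T S_T/T\le\beta$ almost surely. Since $0\le S_T/T\le1$, Fatou's lemma gives $J^+\le\beta$. This proves (4).

With Thm. IV.2, the loss of Alg. 1 is at most $2\tau/N+\sqrt{8\tau\Lambda/N}$. This is at most $4\sqrt{\tau\Lambda/N}$ when $N\ge8\tau\Lambda$. ∎

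### C. Discussions

Problem (3) can be solved by a tree search of depth at most $N$. Since $N$ is logarithmic in the size of the product, approximation is far easier than exact optimization.

**Theorem IV.4 (Complexity).** Consider site processes with rational data, supplied with a valid coupling time $\theta$ in unary.

1. Given $\mathcal T$, $\phi$, the process, and $1/\varepsilon$ in unary, $J^\star$ can be computed to within $\varepsilon$ in polynomial space. Distinguishing $J^\star=0$ from $J^\star=1$ is PSPACE-hard.
2. If $\mathcal B$ is given explicitly and $\varepsilon,\theta,m,|\Omega|$ are fixed, this approximation takes polynomial time.
3. Deciding whether $J^\star\ge c$ for a given rational $c$ is 2EXPTIME-hard, even when $\theta=1$, $m=3$ and $|\Omega|=2$.

*Proof.* (1) By Lemma II.5 and Thms. IV.2 and IV.3, there is a polynomially bounded $N$ with $|g_N-J^\star|\le\varepsilon/2$.

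The number $G_N(p,p')$ can be computed by depth-first recursion over histories of length $N$. Using unnormalized probabilities, all numbers in this recursion have a common denominator of polynomial length. The test $A^u\ne\emptyset$ is performed by guessing a path of $\mathcal P$, so no set of automaton states is stored. Thus $G_N$ is computable in polynomial space.

Round its values to multiples of $\varepsilon/4$. To compare the resulting best mean with a threshold, guess a cycle of length at most $|S_{\mathcal P}|$ one waypoint at a time, keeping its length and total weight. Check also that its first state is reachable and lies on a closed path through an accepting state. Savitch's theorem and binary search give the upper bound.

Deciding whether a system has a trajectory satisfying a formula $\psi$ is PSPACE-hard [16]. Add a new initial state leading either to the old initial state or to a new sink labeled $\mathtt{idle}$. Let the old states pay $1$ and the sink pay $0$, and take $\phi=\mathsf X(\mathtt{idle}\vee\psi)$. Then $J^\star=1$ if such a trajectory exists, and $J^\star=0$ otherwise.

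(2) Here $N=O(\Lambda)$, so each search tree has $(m|\Omega|^m)^{O(N)}=|S_{\mathcal P}|^{O(1)}$ nodes. A cycle of maximum mean can be found in polynomial time [17].

(3) We reduce from LTL synthesis on finite traces. In each round, two players set their Boolean variables in a fixed order. Player I wins if some nonempty finite prefix of the play satisfies a given formula $\psi$. Deciding the winner is 2EXPTIME-complete [18].

Construct a system that moves in rounds of $L$ steps. It chooses one bit for each variable, in the order of the game, and then a flag bit. At the flag and at the variables of Player I, bit $0$ pays $1/2$ and bit $1$ pays a fresh fair bit, seen just before the choice. The other steps pay nothing. Let $c$ be the average reward of always copying the observed bits at the paid steps. Each failure to copy loses exactly $1/2$.

A round whose flag is $1$ ends a *segment*. Let $\phi$ say that no finite segment after the first satisfies $\psi$. It has polynomial size. Indeed, let $\mathtt{start}$ mark the first step of a round, and let $\mathtt{last}$ say that the flag of this round is $1$. Variables are read with at most $L$ next operators. The temporal operators of $\psi$ translate as
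$$(\mathsf X\alpha)'=\neg\mathtt{last}\wedge\mathsf X^L\alpha',\qquad(\alpha\,\mathsf U\,\gamma)'=\big(\mathtt{start}\to(\alpha'\wedge\neg\mathtt{last})\big)\,\mathsf U\,(\mathtt{start}\wedge\gamma').$$
The formula $\phi$ is satisfiable, since the flag need never be set.

If Player II wins, the controller copies every paid bit and plays the winning strategy afresh in each segment. Thus $J^\star=c$.

If Player I wins, then by König's lemma Player I wins within some number $K$ of rounds. Consider any $K+1$ consecutive rounds. Conditional on the past, with probability at least $2^{-L(K+1)}$ the observed bits do the following for as long as they are copied. They end the current segment, follow the winning strategy until $\psi$ holds, and end the new segment at that point. On this event a correct controller almost surely fails to copy some bit. Hence $J^\star<c$. Since 2EXPTIME is closed under complement, the claim follows. ∎

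We next bound the memory of the controller. A controller *has $M$ memory states* if it chooses its move and its next memory state from its current memory state, $q_k$ and $y_k$.

**Corollary IV.5 (Memory).** Suppose that the $z_k$ are i.i.d. and that each state has at most $d$ successors, where $d\ge2$. For $0<\varepsilon<1$, Prob. II.6 is solved by a deterministic controller with $O(\Lambda\log d/\varepsilon^2)$ bits of memory, all of whose trajectories satisfy $\phi$.

*Proof.* Use Alg. 1 with $\tau=1$ and accuracy $\varepsilon/2$, but with $\lceil4|S_{\mathcal P}|/\varepsilon\rceil$ laps between consecutive detours. The detours then cost at most $\varepsilon/2$. The belief is determined by $(q_k,y_k)$. It suffices to store the position in the eventually periodic schedule and the moves since the last waypoint. These take $O(\Lambda+\log(N/\varepsilon))$ and $O(N\log d)$ bits. ∎

This has a consequence for reactive synthesis, where exact solutions can require exponentially many bits of memory.

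**Corollary IV.6 (Synthesis with few input errors).** Let $\psi$ be an LTL formula over $\nu\le|\psi|$ input and output variables. Suppose that some strategy satisfies $\psi$ almost surely against a given i.i.d. input. For $0<\varepsilon<1$, there is a strategy with $O(\nu|\psi|/\varepsilon^2)$ bits of memory that emits at each step an output and a *claimed* input, such that:

- the claimed inputs and the outputs always satisfy $\psi$;
- the expected long-run fraction of steps with an incorrect claim is at most $\varepsilon$.

*Proof.* Take the valuations of the variables as states, with all transitions allowed, and add an initial state. Let $\phi=\mathsf X\psi$, and pay $1$ when the claimed input equals the observed one. Then $J^\star=1$, and Cor. IV.5 applies with $d=2^\nu$. ∎

## V. Case Study: A Specification That Needs the Full Horizon

We now show that the bounds of Sec. IV are nearly tight. The system has three distinctly labeled states $\#,0,1$, with all transitions allowed and initial state $\#$. At each step a fresh fair bit $y_k$ is observed. Entering $1$ pays $y_k$, entering $0$ pays $1/2$, and entering $\#$ pays nothing.

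Fix integers $n\ge1$ and $r$, with $r$ large, and put
$$K=2^r,\qquad \ell=K+1,\qquad t=\lceil4\log_2r\rceil,\qquad\delta=2^{-t}\in(r^{-4}/2,\;r^{-4}].$$
A *frame* is a word $\#u^1\ldots u^nv^1\ldots v^n$ of the following form.

- Each $u^j$ consists of $K$ *groups* of $t$ bits, indexed by $\{0,1\}^r$. A group is *good* if it contains a $1$.
- Each $v^j$ consists of $r$ *strings* of $\ell$ bits. Their $r$ majority bits form the *signature* of $v^j$.

The frame is *legal* if, for every $j$, the signature of $v^j$ indexes a good group of $u^j$. A frame has length at most $3nrK$.

Let $\phi_{r,n}$ require the trajectory to be a sequence of legal frames. This is an LTL property: every $\#$ must begin one of finitely many words, followed by another $\#$. An automaton can guess the $n$ signatures at the start of each frame, and check them using a position counter, a majority counter and a flag. It has $2^{O(nr)}$ states, so $\Lambda=O(nr)$.

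**Theorem V.1 (Lower bound on memory).** There is a constant $c>0$ such that the following holds for all large $r$ and all $n\geq1$, with $\varepsilon=c/(r^2\sqrt K)$. Every correct controller for $\phi_{r,n}$ with $J^+\ge J^\star-\varepsilon$ has $M$ memory states, where
$$\ln M\ \ge\ \frac{nK}{100\,r^4}\ =\ \Omega\!\left(\frac{\Lambda}{\varepsilon^2\log^9(1/\varepsilon)}\right).$$
This holds even if the controller may use fresh randomness and know the time for free.

*Proof.* Call a bit of a frame an *error* if it differs from the bit observed before it was chosen. Each error loses exactly $1/2$ relative to copying. The *margin* of an observed string is the absolute difference between its numbers of ones and zeros. It has mean at most $\sqrt\ell$ and is independent of the majority bit.

*A controller with few errors.* Copy each $u^j$, but set its last bit to $1$, so that a good group exists. Copy a string of $v^j$ if both values of its majority bit can still be completed to the index of a good group. Otherwise force the only feasible majority, by copying until the opposite value has occurred $(\ell-1)/2$ times and writing the required value from then on. Forcing makes at most as many errors as the margin.

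No forcing occurs in $v^j$ if the observed signature and its $r$ Hamming neighbors all index good groups. This fails with probability at most $(r+1)\delta$, and the event is independent of the margins. The expected number of errors per frame is therefore at most
$$n\big(1+(r+1)\delta\,r\sqrt\ell\big)=O(n\sqrt K/r^2).\tag{7}$$

*Controllers with little memory.* Suppose that $\ln M<nK/(100r^4)$, and fix a frame. Let $\xi$ consist of the memory state and system state just after $u^n$ is completed, before the next reading. It has at most $3M$ values. Given $\xi$, the future is independent of the past.

Let $I_j(\xi)$ be the set of signatures of $v^j$ that have positive probability given $\xi$. Correctness and conditional independence imply that, almost surely, every group of $u^j$ indexed by $I_j(\xi)$ is good. Call $\xi$ *narrow* if $|I_j(\xi)|\le K/2$ for at least $n/2$ indices $j$, and *wide* otherwise.

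Suppose that $|I_j(\xi)|\le K/2$. The observed signature lies outside $I_j(\xi)$ with probability at least $1/2$. A margin is at most $a$ with probability $O((a+1)/\sqrt\ell)$. So, for an absolute constant $c_1>0$, all $r$ margins exceed $c_1\sqrt K/r$ with probability at least $3/4$. When both events occur, the controller must reverse a majority, which takes at least $c_1\sqrt K/(2r)$ errors. Thus, conditional on any narrow $\xi$, the expected number of errors is at least $c_1n\sqrt K/(16r)$.

A wide value of $\xi$ prescribes at least $nK/4$ groups that must be good. For a fixed such value, the number of prescribed groups whose *observed* bits are all zero is binomial with mean at least $\delta nK/4$. By Chernoff's bound, it is below $\delta nK/8$ with probability at most $e^{-\delta nK/32}$. For large $r$ we have $3Me^{-\delta nK/32}\le1/2$. Hence, with probability at least $1/2$, every wide value prescribes at least $\delta nK/8$ groups that were observed as all zero. If the actual $\xi$ is wide, each of its groups of this kind contains an error.

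So, with probability at least $1/2$, either $\xi$ is narrow or at least $\delta nK/8$ errors have already occurred. For large $r$, every frame therefore has at least
$$\frac12\min\left\{\frac{c_1n\sqrt K}{16r},\frac{\delta nK}8\right\}=\frac{c_1n\sqrt K}{32r}$$
expected errors. Subtract (7), multiply by $1/2$, and divide by the frame length. This gives $J^\star-J^+>c/(r^2\sqrt K)$ for a suitable constant $c$.

The last expression in the theorem follows from $\Lambda=O(nr)$, $\varepsilon^{-2}=\Theta(r^4K)$ and $r=O(\log(1/\varepsilon))$. ∎

Thus Cor. IV.5 is optimal up to a power of $\log(1/\varepsilon)$, among controllers of any design. Slowing the example down gives the corresponding statement for the horizon.

**Corollary V.2 (Lower bound on the horizon).** Let $r$ and $\varepsilon$ be as in Thm. V.1. For every integer $\tau\ge1$ and every $n\ge\max\{1,\log_2\tau\}$, there is an instance with memory constant $\tau$ and $\Lambda=O(nr)$ on which the following holds. Any correct controller that applies (3) between waypoints fixed in advance, at most $N$ steps apart, and achieves $J^+\ge J^\star-\varepsilon$ must have
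$$N=\Omega\!\left(\frac{\tau\Lambda}{\varepsilon^2\log^9(1/\varepsilon)}\right).$$

*Proof.* Replace each of the three states by a corridor of $\tau$ states, with choices only at the ends of corridors. Redraw the observed bit whenever the end of a corridor is entered. Each move into a state of a corridor pays as the original state did, and the formula constrains the sequence of corridors.

The current bit affects at most $\tau$ rewards, so $\tau$ is a memory constant. The optimum is unchanged, and $\Lambda=O(nr+\log\tau)=O(nr)$.

At the end of a corridor, the decision depends only on the time, the current state and bit, and the corridors entered since the last waypoint. It therefore defines a controller for $\phi_{r,n}$ with a free clock and at most $3^{N/\tau+2}$ memory states. Thm. V.1 gives the bound. ∎

## VI. Conclusion and Final Remarks

For known reward processes with fading memory, receding horizon control on the nondeterministic product automaton was shown to approach the best correct causal controller. A horizon of order $\tau\log|S_{\mathcal P}|/\varepsilon^2$ suffices, with terminal states chosen off-line, and this order is necessary for such controllers up to a power of $\log(1/\varepsilon)$. For site processes with coupling time and $1/\varepsilon$ given in unary, approximation has the complexity of model checking, although exact optimization is as hard as synthesis.

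Unlike the correctness guarantee sought in [1], the reward guarantee requires a model of the reward process. Learning that model during operation is a natural next problem. The argument also requires that randomness affect only the rewards. If it affects the transitions, even deciding whether an LTL formula can be satisfied almost surely is 2EXPTIME-complete [19], so an extension to Markov decision processes would need further assumptions.
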